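\documentclass[letterpaper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[noend,algoruled,linesnumbered]{algorithm2e}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hrho}{\hat{\rho}}
\DeclareMathOperator{\er}{er}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}

\title{Agnostic PAC Learning for Every Marginal and Every Error Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

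\begin{abstract}
The sample complexity of agnostic PAC learning is now known up to constants in terms of the VC-dimension $d$, the excess error $\eps$ and the error $\tau$ of the best hypothesis. This answer describes the least favorable distribution of the inputs. For a given input distribution $\mu$, it can be polynomially far from the truth.

We determine the sample complexity for every hypothesis set, every $\mu$ and every $\tau$, up to logarithmic factors in $1/\eps$ and a constant rescaling of $\eps$. It is governed by the families of hypotheses whose disagreements fit inside a region of mass $2\tau$. A single improper learner attains it without knowing $\tau$, and it needs only $\tilde{O}(d/\eps)$ unlabeled samples in place of $\mu$.

No proper learner can do the same. Even when given $\mu$, proper learners may need $\tilde{\Omega}(1/\eps^2)$ times more labels, which is the largest gap possible. In the worst case over $\mu$ the gap is only logarithmic. Our main tool is a dichotomy: given many near-optimal hypotheses, either a threshold of their vote beats the best hypothesis in the class, or they form a hard instance for all learners.
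\end{abstract}

\section{Introduction}
A learner in the agnostic PAC model~\cite{valiant,vc74} is given a set $\cH$ of classifiers $h:\cX\to\{-1,1\}$ and independent samples from an unknown distribution $\cD$ over $\cX\times\{-1,1\}$. Write $\er_\cD(h)=\Pr_\cD[h(\bx)\neq\by]$, and let $\tau=\inf_{h\in\cH}\er_\cD(h)$. The learner should return a classifier of error at most $\tau+\eps$. It is \emph{proper} if this classifier always belongs to $\cH$.

We denote the marginal of $\cD$ on $\cX$ by $\mu$, and put $\rho(h,g)=\Pr_\mu[h(\bx)\neq g(\bx)]$. A family of classifiers is \emph{$s$-separated} if any two distinct members have $\rho(h,g)\geq s$. A sample $S$ in a subscript stands for the uniform distribution on $S$. We make the customary measurability assumptions, and $\tilde O,\tilde\Omega$ hide factors polylogarithmic in $1/\eps$.

\paragraph{Worst case marginals.}
Let $d$ be the VC-dimension of $\cH$. Hanneke, Larsen and Zhivotovskiy~\cite{hlz} discovered that Empirical Risk Minimization (ERM) stops being optimal once $\tau$ is taken into account. They showed that proper learners can need $\Omega(\tau d\ln(1/\tau)/\eps^2)$ samples, and they gave an improper learner that avoids the factor $\ln(1/\tau)$ unless $\tau$ is very small. After progress on small $\tau$ in~\cite{ahv}, Mathiasen, Qian and Zhivotovskiy~\cite{mqz} proved that
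\begin{equation}\label{eq:worst}
O\left(\frac{(\tau+\eps)(d+\ln(1/\delta))}{\eps^2}\right)
\end{equation}
samples always suffice for failure probability $\delta$. This matches the lower bounds in~\cite{dgl}. Hanneke and Shaeiri~\cite{hs} obtained the same bound by bagging with a learned threshold.

The matching lower bound concentrates $\mu$ on a shattered set. Thus~\eqref{eq:worst} does not tell us how many samples are needed for the distribution at hand, or which algorithm to run on it.

\paragraph{Fixed marginals.}
Let $m_\mu(\tau,\eps)$ be the least number of samples with which some learner achieves excess error at most $\eps$, with probability at least $7/8$, on every $\cD$ that has marginal $\mu$ and best-in-class error at most $\tau$. This learner may be randomized and improper, and may be designed for $\cH,\mu,\tau$ and $\eps$. So $m_\mu(\tau,\eps)$ is a demanding benchmark.

Learning under a fixed marginal goes back to Benedek and Itai~\cite{bi}. If $N(s)$ is the size of a largest $s$-separated subset of $\cH$, their arguments give
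\begin{equation}\label{eq:bi}
\Omega(\ln N(3\eps))\leq m_\mu(\tau,\eps)\leq O(\ln N(\eps/2)/\eps^2),
\end{equation}
where the upper bound is attained by ERM on a net. Localization~\cite{kol,mn,zh} improves the upper bound by measuring only the set of near-optimal hypotheses. Lower bounds of a similar form are known under margin conditions or for suitably chosen marginals. To our knowledge, no earlier result determines $m_\mu(\tau,\eps)$ for general $\cH,\mu,\tau$ to within a factor subpolynomial in $1/\eps$.

A related question, raised by Ben-David, Lu and P\'al~\cite{blp}, is how much a learner gains from knowing $\mu$. In the realizable case the gain can be a factor $\Omega(d)$~\cite{gps}; see also~\cite{dss,dp}. Devale, Hanneke and Shaeiri~\cite{dhs} study agnostic rates whose constants depend on $\mu$. For active learning, Price and Zhou~\cite{pz} compete with the best learner for each marginal, at the cost of a factor $\ln|\cH|$ and error $O(\tau)$.

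\paragraph{Our Contributions.}
We first show that localization, like any analysis of a proper learner, cannot give the right answer.

\begin{theorem}\label{thm:proper}
For every integer $k\geq2$ and every $0<\tau\leq2/5$, there are a hypothesis set of VC-dimension $d=\Theta(k)$ and a marginal $\mu$ such that for all $0<\eps\leq\tau/5$:
\begin{enumerate}
\item Every \textbf{proper} learner meeting the requirement in the definition of $m_\mu(\tau,\eps)$ uses $\Omega(\tau d/\eps^2)$ samples.
\item $m_\mu(\tau,\eps)=O\big(\ln^2(1/\eps)\,(\tau/\eps^2+d/\tau)\big)$.
\end{enumerate}
\end{theorem}

For constant $\tau$ and $d\approx1/\eps^2$, properness thus costs a factor $\tilde\Omega(1/\eps^2)$. By~\eqref{eq:bi}, it can never cost more than $O(1/\eps^2)$, up to rescaling $\eps$. The example consists of the hyperplanes in $\F_3^k$.

What a general learner must pay for is a more restrictive kind of family than a near-optimal one.

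\begin{definition}
A finite family $G$ of classifiers is \emph{$(\tau,r)$-confined} if there are a classifier $f$, not necessarily in $\cH$, and a function $z:\cX\to[0,1]$ such that $\E_\mu[z(\bx)]\leq2\tau$ and
\[
\out(h):=\E_\mu\big[(1-z(\bx))\,\one\{h(\bx)\neq f(\bx)\}\big]\leq r\qquad\text{for all }h\in G.
\]
The \emph{confined entropy} of $\cH$ is
\[
\Lambda_\mu(\tau,\eps)=\sup\left\{\frac{\max\{s,r\}\ln|G|}{r^2}\;:\;r,s\geq\eps,\ \ G\subseteq\cH\text{ is $s$-separated and $(\tau,r)$-confined}\right\}.
\]
\end{definition}

One should think of $z$ as the indicator of a \emph{zone} of mass $2\tau$, outside of which the members of $G$ nearly agree. Fractional values of $z$ accommodate atoms of $\mu$. The definition involves no labels. Our main result is that it captures the sample complexity.

\begin{theorem}\label{thm:char}
There are constants $c,C>0$ such that for every $\cH$, every $\mu$, every $\tau\in[0,1]$ and every $0<\eps\leq1/12$,
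\[
\frac{c\,\Lambda_\mu(\tau,3\eps)}{\ln(1/\eps)}\;\leq\;m_\mu(\tau,\eps)\;\leq\;C\ln^2(1/\eps)\,\Lambda_\mu(\tau,\eps/5).
\]
\end{theorem}

Nothing is lost in the parameter $\tau$, and $\cH$ may have infinite VC-dimension. Neither logarithmic factor can be improved (Section~\ref{sec:lower}). Moreover, one algorithm achieves the upper bound for all $\mu$ and $\tau$ at once.

\begin{theorem}\label{thm:alg}
There are a constant $C>0$ and an algorithm, \textsc{VotingExperts}, with the following guarantee for every $\cH$, $0<\eps\leq1/12$ and $0<\delta\leq1/2$. Let $\cD$ be any distribution, with marginal $\mu$ and best-in-class error $\tau$. Suppose the algorithm receives $\cH$, $\eps$ and at least
\[
C\cdot\min\{m_\mu(\tau,\eps/15),\,\Lambda_\mu(\tau,\eps/5)\}\cdot\ln\frac1\eps\cdot\ln\frac1{\eps\delta}
\]
labeled samples. Suppose also that either it is given $\mu$, or $\cH$ has VC-dimension $d$ and it receives $C(d\ln(1/\eps)+\ln(1/\delta))/\eps$ further unlabeled samples. Then with probability at least $1-\delta$, it returns a classifier of error at most $\tau+\eps$.
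\end{theorem}

Since labels can be discarded, Theorem~\ref{thm:alg} applies in the standard PAC model. There it uses $\tilde O(m_\mu(\tau,\eps/15)+d/\eps)$ samples for constant $\delta$. At every error level, knowing $\mu$ and $\tau$ therefore saves no more than logarithmic factors and an additive term of the order needed for realizable learning. Some dependence on $d$ is unavoidable by~\cite{gps}. On the example of Theorem~\ref{thm:proper}, the algorithm uses $\tilde O(\tau/\eps^2+d/\eps)$ samples in total, whereas~\eqref{eq:worst} gives $\tau d/\eps^2$.

As a check, we recover~\eqref{eq:worst} up to logarithmic factors. If $s\geq4r$, an $s$-separated $(\tau,r)$-confined family is $(s/2)$-separated under the measure $z\mu$, which has mass at most $2\tau$. Haussler's packing bound~\cite{haussler} then gives $s\ln|G|=O(sd\ln(4e\tau/s))=O(\tau d)$. If $s<4r$, the same bound gives $\ln|G|=O(d\ln(1/\eps))$. Hence $\Lambda_\mu(\tau,\eps)=O(\tau d/\eps^2+d\ln(1/\eps)/\eps)$ for all $\mu$.

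\subsection{Proof Overview}

\paragraph{New algorithm.}
Following~\cite{hlz}, call a hypothesis an \emph{expert} if its error is within $O(r)$ of $\tau$. We start with $r=1$ and keep halving $r$ for as long as our $n$ samples suffice to compare the current experts. By chaining, the only obstacle is a large family $G$ of experts that is $s$-separated, where large means roughly $s\ln|G|\geq nr^2$. A proper learner may be stuck at this point. We instead let $G$ vote.

Let $f$ be the best classifier obtained by thresholding the vote, and let $v(x)$ be the fraction of $G$ that disagrees with $f$ at $x$. Flipping $f$ on a set $\{v>u\}$ cannot decrease its error, by the choice of $f$. It also increases the error by at least $\mu(v>u)-2\er_\cD(f)$. Integrating over $u$, we find that $f$ improves on the average expert by at least the integral of $v$ outside the zone of mass $2\er_\cD(f)$ where $v$ is largest. So either $f$ beats every hypothesis in $\cH$, or most of $G$ is $(\tau,O(r))$-confined. In the first case we are done. In the second case $G$ is itself a hard instance, and $n$ was too small for any learner.

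This is a version, for exponentially many experts, of the win-win argument for pairs of disagreeing experts in~\cite{hlz}; see also~\cite{bz}. Aggregating near-minimizers appears in~\cite{lm}. Balsubramani and Freund~\cite{bf} used the marginal to certify that a clipped vote beats its members, and thresholds of votes are learned in~\cite{mqz,hs}. What is new here is that a failure of the vote yields a lower bound for the same $\mu$ and the same $\tau$.

\paragraph{Lower bounds.}
Given a confined family, we label the points outside the zone by $f$. Inside the zone we flip coins that are slightly biased towards an unknown $h\in G$. The coins cost error at most $\tau$, and an accurate learner must identify $h$. Fano's inequality then applies.

For proper learners, we use that the hyperplanes in $\F_3^k$ are pairwise independent sets of measure $1/3$. If each label is positive with probability $1/5$, all hyperplanes have error $2/5$, and a proper learner has to find a slightly favored one among exponentially many. However, a zone of mass $4/5$ can confine only a constant number of them.

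\section{Near-Optimal Learner for Every Marginal}\label{sec:upper}
In this section and in Section~\ref{sec:lower}, we fix $0<\eps\leq1/4$ and put $L=\lceil\log_2(1/\eps)\rceil$. We aim for excess error $5\eps$ and rescale at the end. It is convenient to treat $m_\mu$ and $\Lambda_\mu$ together.

\begin{definition}
A number $A$ is an \emph{entropy bound} for $(\tau,\eps)$ if for every $r\geq\eps$ and every $\eps$-separated, $(\tau,r)$-confined $G\subseteq\cH$,
\begin{align}
\ln|G|&\leq ALr,\label{eq:e1}\\
\ln|G|&\leq Ar^2/s\qquad\text{whenever $G$ is $s$-separated with $s\geq20r$.}\label{eq:e2}
\end{align}
\end{definition}

By definition, $\Lambda_\mu(\tau,\eps)$ is an entropy bound. The following is proved in Section~\ref{sec:lower}.

\begin{lemma}\label{lem:lower}
The number $4800\,m_\mu(\tau,\eps/3)$ is an entropy bound for $(\tau,\eps)$.
\end{lemma}

We use the following standard result twice.

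\begin{lemma}[Li, Long and Srinivasan~\cite{lls}]\label{lem:lls}
Let $\cR$ be a family of sets of VC-dimension at most $d$, let $P$ be a distribution and let $\alpha,p\in(0,1]$. If $\bS$ consists of at least $C(d\ln(e/p)+\ln(1/\delta))/(\alpha^2p)$ samples from $P$, for a universal constant $C$, then with probability at least $1-\delta$, every $R\in\cR$ has $|\Pr_\bS[R]-P(R)|\leq\alpha(P(R)+p)$.
\end{lemma}

\paragraph{Simplifying assumptions.}
Fix $\cD$, with marginal $\mu$ and best-in-class error $\tau$. We assume the following.
\begin{enumerate}
\item The algorithm has a pseudometric $\hrho\leq1$ with $|\hrho(h,g)-\rho(h,g)|\leq(\rho(h,g)+\eps)/4$ for all $h,g\in\cH$.
\item It has two independent labeled samples $\bS_1,\bS_2$, each of size $n\geq C_0AL(L+\ln(1/\delta))$. Here $A<\infty$ is an entropy bound for $(\tau,\eps)$, and $C_0$ is a large constant.
\end{enumerate}
If $\mu$ is given, take $\hrho=\rho$. Otherwise let $\hrho$ be the rate of disagreement on the unlabeled samples. The sets $\{h\neq g\}$ have VC-dimension $O(d)$, so Lemma~\ref{lem:lls} gives the first assumption with probability at least $1-\delta/3$. From now on we condition on $\hrho$. The algorithm is told neither $A$ nor $\tau$.

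\subsection{Core algorithm}
For a finite family $G$, let $p(x)$ be the fraction of $h\in G$ with $h(x)=1$. The \emph{votes} of $G$ are the classifiers $f_t$, for $t\in[0,1)$, that predict $1$ exactly when $p(x)>t$. There are finitely many distinct votes.

Let $c_0>0$ be a small constant, chosen before $C_0$. Consider a family $G$ with $|G|\geq2$, and let $\hat s$ be the least $\hrho$-distance between distinct members. We call $G$ \emph{$r$-large} if
\begin{equation}\label{eq:large}
\ln|G|>c_0nr,\qquad\text{or}\qquad \hat s\geq1120r\ \text{ and }\ \ln|G|>\frac{c_0nr^2}{L^2\hat s}.
\end{equation}
A set is \emph{$r$-tame} if it contains no $r$-large family. Subsets of $r$-tame sets are $r$-tame.

\begin{algorithm}
\DontPrintSemicolon
\KwIn{Hypothesis set $\cH$, accuracy $\eps$, pseudometric $\hrho$, labeled samples $S_1,S_2$ of size $n$ each.}
\KwResult{A classifier $\cX\to\{-1,1\}$.}
Let $\cH_0$ be a maximal subset of $\cH$ with pairwise $\hrho$-distances at least $2\eps$.

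$V_0\gets\cH_0$, \ $V_1\gets\cH_0$, \ $J\gets\lfloor\log_2(1/\eps)\rfloor$.

\For{$j=0,\dots,J$}{
$r\gets2^{-j}$.

\If{$V_j$ contains an $r$-large family $G$}{
Pick any $h_0\in G$. Set $\Delta\gets\min\{1,\max\{r,2\max_{h,g\in G}\hrho(h,g)\}\}$ and $\gamma\gets r/\Delta$.

\Return{a vote $f$ of $G$ minimizing $\er_{S_2}(f)+(\gamma/2)\Pr_{S_2}[f(\bx)\neq h_0(\bx)]$.}
}
$V_{j+2}\gets\{h\in V_{j+1}:\er_{S_1}(h)\leq\min_{g\in V_{j+1}}\er_{S_1}(g)+3r/8\}$.
}
\Return{any member of $V_{J+2}$.}
\caption{\textsc{VotingExperts}}\label{alg:main}
\end{algorithm}

\paragraph{Brief overview.}
The set $V_j$ approximates the experts at level $2^{-j}$. Iteration $j$ tests $V_j$ but prunes the smaller set $V_{j+1}$. Because of this lag, a set that does not depend on $\bS_1$ lies between the two, and we can reuse $\bS_1$ in all iterations. The penalty in the choice of the vote keeps us away from votes that are too far from $G$ to be evaluated accurately.

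\paragraph{Analysis.}
By the first assumption, distinct $h,g\in\cH_0$ satisfy
\begin{equation}\label{eq:bilip}
\hrho(h,g)/2\leq\rho(h,g)\leq2\hrho(h,g),
\end{equation}
so $\cH_0$ is $\eps$-separated. Every finite family is $(\tau,1)$-confined, so $\cH_0$ is finite by~\eqref{eq:e1}. Every $h\in\cH$ is within $\hrho$-distance $2\eps$ of $\cH_0$, and thus within $\rho$-distance $3\eps$. Let $h^\circ$ minimize $\er_\cD$ over $\cH_0$. Then $\er_\cD(h^\circ)\leq\tau+4\eps$. If $|\cH_0|=1$ we are done without any labels, so assume $|\cH_0|\geq2$. Define the sets of experts
\[
\cE_r=\{h\in\cH_0:\er_\cD(h)\leq\er_\cD(h^\circ)+r\}.
\]
They do not depend on $\bS_1$ or $\bS_2$. For $r\geq\eps$, all members of $\cE_{2r}$ have error at most $\tau+6r$.

\begin{observation}\label{obs:diam}
If $r\geq\eps$ and $|\cE_{2r}|\geq2$, then $r$ and the $\rho$-diameter of $\cE_{2r}$ are both $O(ALr^2)$.
\end{observation}
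\begin{proof}
Let $h,g\in\cE_{2r}$ be distinct and put $s=\rho(h,g)$. Then $s\leq\er_\cD(h)+\er_\cD(g)\leq2\tau+12r$. Taking $f=h$ and $z=\min\{1,2\tau/s\}\one\{h\neq g\}$ shows that $\{h,g\}$ is $(\tau,12r)$-confined. Now~\eqref{eq:e1} gives $\ln2\leq12ALr$, so $r=O(ALr^2)$. By~\eqref{eq:e2}, either $s<240r$ or $s\leq144Ar^2/\ln2$.
\end{proof}

The two outcomes of the test in Algorithm~\ref{alg:main} are handled by the next two lemmas.

\begin{lemma}\label{lem:vote}
Let $\eps\leq r\leq1$, and fix an $r$-large family $G\subseteq\cE_{2r}$ and $h_0\in G$. With probability at least $1-\delta/3$ over $\bS_2$, the vote selected by Algorithm~\ref{alg:main} has error at most $\tau-5r$.
\end{lemma}

\begin{lemma}\label{lem:tame}
Let $\eps\leq r\leq1$ and suppose $\cE_r$ is $r$-tame. With probability at least $1-\delta/(3(L+1))$ over $\bS_1$, all $h,g\in\cE_r$ satisfy
\[
\big|(\er_{\bS_1}(h)-\er_{\bS_1}(g))-(\er_\cD(h)-\er_\cD(g))\big|\leq r/8.
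\]
\end{lemma}

We first derive the theorems from these lemmas.

\begin{proof}[Proof of Theorems~\ref{thm:char} and~\ref{thm:alg}]
Write $r_j=2^{-j}$. With probability at least $1-\delta/3$, the conclusion of Lemma~\ref{lem:tame} holds for every $j\leq J$ for which $\cE_{r_j}$ is $r_j$-tame. Fix such an outcome of $\bS_1$. We claim that every set $V_j$ constructed by the algorithm satisfies
\begin{equation}\label{eq:inv}
\cE_{r_j}\subseteq V_j\subseteq\cE_{2r_j}.
\end{equation}
This holds for $j=0,1$ because $\cE_1=\cH_0$. Suppose it holds for $j$ and $j+1$, and that $V_{j+2}$ is constructed. Put $r=r_j$. Then $V_{j+1}\subseteq\cE_r\subseteq V_j$ and $V_j$ is $r$-tame. Hence $\cE_r$ is $r$-tame, and all differences of errors within $V_{j+1}$ are estimated to within $r/8$.

Any $h\in\cE_{r/4}$ lies in $V_{j+1}$, and has $\er_{\bS_1}(h)-\er_{\bS_1}(g)\leq r/4+r/8$ for all $g\in V_{j+1}$. So $h\in V_{j+2}$. Conversely, since $h^\circ\in V_{j+1}$, any $h\in V_{j+2}$ has $\er_\cD(h)-\er_\cD(h^\circ)\leq3r/8+r/8=2r_{j+2}$. This proves~\eqref{eq:inv}.

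If the loop runs to completion, the output lies in $\cE_{r_J/2}\subseteq\cE_\eps$ and has error at most $\tau+5\eps$. Otherwise the algorithm finds an $r_j$-large family $G\subseteq\cE_{2r_j}$. This family is independent of $\bS_2$, so by Lemma~\ref{lem:vote} the output has error less than $\tau$ with probability at least $1-\delta/3$.

We may take $A=\min\{4800\,m_\mu(\tau,\eps/3),\Lambda_\mu(\tau,\eps)\}$, by Lemma~\ref{lem:lower}. Replacing $\eps$ by $\eps/5$ gives Theorem~\ref{thm:alg}. Since $\Lambda_\mu$ is nondecreasing in $\tau$, the case $\delta=1/8$ gives the upper bound in Theorem~\ref{thm:char}.

For the lower bound, let $A$ be any entropy bound and consider a term in the supremum defining $\Lambda_\mu(\tau,\eps)$. It is at most $A$ if $s\geq20r$, by~\eqref{eq:e2}, and at most $20AL$ otherwise, by~\eqref{eq:e1}. Lemma~\ref{lem:lower} thus gives $\Lambda_\mu(\tau,\eps)=O(L\,m_\mu(\tau,\eps/3))$. Replace $\eps$ by $3\eps$ to finish.
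\end{proof}

\subsection{A large family beats the best hypothesis (proof of Lemma~\ref{lem:vote})}
The heart of the paper is the following dichotomy. It holds for arbitrary classifiers.

\begin{lemma}\label{lem:dich}
Let $Q$ be a distribution with marginal $\mu$, let $a\geq0$ and $w>0$, and let $G$ be a finite family whose average error under $Q$ is at most $a+w$. Then either some vote $f$ of $G$ has $\er_Q(f)<a-w$, or there is an $(a,4w)$-confined $G'\subseteq G$ with $|G'|>|G|/2$.
\end{lemma}
\begin{proof}
Let $\bar e$ be the average error of $G$. Let $f=f_{t^\star}$ be a vote of least error, and call this error $e^\star$. For uniform $t\in[0,1)$, the vote $f_t$ predicts $1$ at $x$ with probability $p(x)$. Hence the average error of $f_t$ is $\bar e$, and $e^\star\leq\bar e\leq a+w$. If the first alternative fails, we thus have $|e^\star-a|\leq w$.

For $U\subseteq\cX$, flipping $f$ on $U$ increases its error by
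\[
\Gamma(U)=\mu(U)-2\Pr_Q[\bx\in U,\ f(\bx)\neq\by].
\]
The function $\Gamma$ is additive, and $\Gamma(U)\geq\mu(U)-2e^\star$. Let $v(x)$ be the fraction of $G$ that disagrees with $f$ at $x$. For $u\in[0,1)$, the set $U_u=\{v>u\}$ is the disjoint union of
\[
\{u<p\leq t^\star\}\qquad\text{and}\qquad\{t^\star<p<1-u\}.
\]
If the first piece is nonempty, flipping $f$ on it gives $f_u$. If the second is nonempty, flipping $f$ on it gives the classifier that predicts $1$ when $p\geq1-u$. This is also a vote, since $p$ takes finitely many values. By the choice of $f$, both pieces have $\Gamma\geq0$. Writing $b_+=\max\{b,0\}$, we conclude that
\begin{equation}\label{eq:level}
\Gamma(U_u)\geq(\mu(U_u)-2e^\star)_+.
\end{equation}
At the same time,
\begin{equation}\label{eq:integral}
\int_0^1\Gamma(U_u)\,du=\E_Q\big[v(\bx)\,(1-2\cdot\one\{f(\bx)\neq\by\})\big]=\bar e-e^\star.
\end{equation}

Now place the zone where $v$ is largest. That is, let $z$ be $1$ on $\{v>\theta\}$, constant on $\{v=\theta\}$ and $0$ elsewhere, with $\theta$ and the constant chosen so that $\E_\mu[z]=\min\{2a,1\}$. Then $\E_\mu[(1-z)\one\{v>u\}]=(\mu(U_u)-2a)_+$ for all $u$. By~\eqref{eq:level} and~\eqref{eq:integral},
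\begin{align*}
\frac1{|G|}\sum_{h\in G}\out(h)=\E_\mu[(1-z)v]&=\int_0^1(\mu(U_u)-2a)_+\,du\\
&\leq\bar e-e^\star+2(e^\star-a)_+=(\bar e-a)+|e^\star-a|\leq2w.
\end{align*}
By Markov's inequality, more than half of $G$ has $\out(h)\leq4w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
Define the penalized error $F(g)=\er_\cD(g)+\gamma\rho(g,h_0)$. We first show that some vote has $F\leq\tau-7r$, and then that the selected vote is almost as good.

\paragraph{A good vote exists.}
Let $Q$ draw a sample from $\cD$ and replace its label by $h_0(\bx)$ with probability $\gamma/(1+\gamma)$. Then $Q$ has marginal $\mu$, and $\er_Q(g)=F(g)/(1+\gamma)$ for all $g$. By~\eqref{eq:bilip}, the $\rho$-diameter of $G$ is at most $\Delta$. Hence every $h\in G$ has $F(h)\leq\tau+6r+\gamma\Delta=\tau+7r$. We may therefore apply Lemma~\ref{lem:dich} with $a=\tau/(1+\gamma)$ and $w=7r$.

Suppose its second alternative holds. Then $G'$ is $(\tau,28r)$-confined, and $|G'|\geq\lfloor|G|/2\rfloor+1\geq|G|^{1/2}$. By~\eqref{eq:e1},
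\[
\ln|G|\leq56ALr\leq c_0nr.
\]
If $\hat s\geq1120r$, then $G'$ is $(\hat s/2)$-separated with $\hat s/2\geq20\cdot28r$. In that case~\eqref{eq:e2} gives
\[
\ln|G|\leq\frac{4\cdot28^2Ar^2}{\hat s}\leq\frac{c_0nr^2}{L^2\hat s}.
\]
Both displays use that $n\geq C_0AL^2$ with $C_0$ large. Together they contradict~\eqref{eq:large}. So the first alternative holds, and some vote $f^\star$ has $F(f^\star)\leq\tau-7r$.

\paragraph{The algorithm finds a good vote.}
For a vote $f$, let $R_f^+$ be the set of $(x,y)$ on which $f$ errs and $h_0$ does not, and let $R_f^-$ be the set on which $h_0$ errs and $f$ does not. On each of the four parts of $\cX\times\{-1,1\}$ given by the values of $h_0(x)$ and $y$, these sets form a chain. They therefore have VC-dimension $O(1)$. By Lemma~\ref{lem:lls}, with probability at least $1-\delta/3$ each such set $R$ satisfies
\begin{equation}\label{eq:rel}
\big|\Pr_{\bS_2}[R]-\Pr_\cD[R]\big|\leq(\gamma/3)\big(\Pr_\cD[R]+\Delta\big),
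\end{equation}
provided that $n$ is a large enough multiple of $(L+\ln(1/\delta))/(\gamma^2\Delta)=(L+\ln(1/\delta))\Delta/r^2$. This is the case, because Observation~\ref{obs:diam} and~\eqref{eq:bilip} give $\Delta=O(ALr^2)$.

Up to an additive term that does not depend on $f$, the algorithm minimizes
\[
\hat\Phi(f)=(1+\gamma/2)\Pr_{\bS_2}[R_f^+]-(1-\gamma/2)\Pr_{\bS_2}[R_f^-].
\]
The same expression under $\cD$ equals $\er_\cD(f)-\er_\cD(h_0)+(\gamma/2)\rho(f,h_0)$. We have $\gamma\leq1$ and $\Pr_\cD[R_f^+]+\Pr_\cD[R_f^-]=\rho(f,h_0)$. So by~\eqref{eq:rel}, the two expressions differ by at most $(\gamma/2)\rho(f,h_0)+r$. Thus every vote satisfies
\[
\er_\cD(f)-r\leq\hat\Phi(f)+\er_\cD(h_0)\leq F(f)+r.
\]
The minimizer of $\hat\Phi$ therefore has error at most $F(f^\star)+2r\leq\tau-5r$.
\end{proof}

\subsection{Tame sets can be pruned (proof of Lemma~\ref{lem:tame})}
This step is standard chaining. Consider $N$ functions bounded by $1$ in absolute value, with second moments at most $\sigma^2$. Let $Z$ be the largest absolute deviation of their averages over $n$ samples from their means. Bernstein's maximal inequality and the Talagrand--Bousquet inequality (see~\cite[Chapters~2 and~12]{blm}) state that
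\begin{align}
\E[Z]&=O\left(\sigma\sqrt{\ln(2N)/n}+\ln(2N)/n\right),\label{eq:max}\\
Z&\leq2\E[Z]+O\left(\sigma\sqrt{u/n}+u/n\right)\quad\text{with probability at least }1-e^{-u}.\label{eq:tal}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:tame}]
We may assume $|\cE_r|\geq2$. Put $s_i=1120r\cdot2^i$ and $W_{-1}=\cE_r$. For $i=0,\dots,L$, let $W_i$ be a maximal subset of $W_{i-1}$ with pairwise $\hrho$-distances at least $s_i$. Since $s_L>1$, the set $W_L$ consists of a single hypothesis $g_0$.

Link each $h\in W_{i-1}$ to a member of $W_i$ at $\hrho$-distance less than $s_i$. By~\eqref{eq:bilip}, the difference of the two $0/1$ losses along such a link has second moment at most $2s_i$. Let $Z_i$ be the largest deviation on $\bS_1$ among these links. If $|W_{i-1}|=1$, then $Z_i=0$. Otherwise, tameness gives $\ln|W_{-1}|\leq c_0nr$ and $\ln|W_{i-1}|\leq c_0nr^2/(L^2s_{i-1})$ for $i\geq1$. By~\eqref{eq:max},
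\[
\E[Z_0]=O(\sqrt{c_0}\,r)\qquad\text{and}\qquad\E[Z_i]=O(\sqrt{c_0}\,r/L)\quad\text{for }1\leq i\leq L.
\]
Let $Z$ be the largest deviation of $\er_{\bS_1}(h)-\er_{\bS_1}(g_0)$ from its mean over $h\in\cE_r$. Then $\E[Z]\leq\sum_i\E[Z_i]\leq r/100$ if $c_0$ is small enough.

Now apply~\eqref{eq:tal} with $u=\ln(3(L+1)/\delta)$. By Observation~\ref{obs:diam}, we have $\sigma^2=O(ALr^2)$ and $1=O(ALr)$. So the last term in~\eqref{eq:tal} is at most $r/25$ if $C_0$ is large enough. Hence $Z\leq r/16$ with the required probability, and the lemma follows by the triangle inequality.
\end{proof}

\section{Lower Bounds}
We use Fano's inequality in the following form. Suppose an index is uniform over $N\geq2$ values and can be recovered from a sample with probability at least $7/8$. If $I$ is the mutual information between the index and the sample, and $H_2$ is the binary entropy in nats, then
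\begin{equation}\label{eq:fano}
I\geq(7/8)\ln N-H_2(1/8)\geq(\ln N)/4.
\end{equation}
If the sample consists of $m$ independent draws from $\cD_i$, where $i$ is the index, then $I\leq m\max_i\KL(\cD_i\,\|\,Q)$ for every distribution $Q$.

\subsection{Confined families are hard for all learners (proof of Lemma~\ref{lem:lower})}\label{sec:lower}
Let $m=m_\mu(\tau,\eps/3)$, which we may assume finite, and fix a learner that attains it. Call a finite $G\subseteq\cH$ an \emph{$s$-cluster} if it is $s$-separated and all its members are within distance $2s$ of some $h_0\in G$. We bound the size of clusters in two ways, assuming $|G|\geq2$.

\paragraph{Any $s$-cluster with $s\geq\eps$ has $\ln|G|\leq16mLs$.}
Draw $h$ uniformly from $G$ and label all points by $h$. The best-in-class error is $0$. An output of error at most $\eps/3<s/2$ identifies $h$. Let $v(x)$ be the fraction of $G$ that disagrees with $h_0$ at $x$, so that $\E_\mu[v]\leq\min\{2s,1\}$. The inputs are independent of $h$, and hence $I\leq m\,\E_\mu[H_2(v)]$. Now $H_2(v)\leq v\ln(e/v)$, and the latter is concave and increasing on $[0,1]$. Thus $I\leq2ms\ln(e/\eps)\leq4mLs$, and~\eqref{eq:fano} gives the claim.

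\paragraph{Any $(\tau,r)$-confined $s$-cluster with $r\geq\eps$ and $s\geq20r$ has $\ln|G|\leq2400mr^2/s$.}
Let $f$ and $z$ witness the confinement, and put $\rho_z(g,h)=\E_\mu[z\,\one\{g\neq h\}]$. Distinct $h,h'\in G$ have $\rho_z(h,h')\geq s-2r\geq s/2$. In particular $\E_\mu[z]\geq s/2$.

Let $\kappa=10r/s\leq1/2$. For $h\in G$, define $\cD_h$ as follows. Draw $\bx\sim\mu$. With probability $1-z(\bx)$ the label is $f(\bx)$, and otherwise it is a random sign with mean $\kappa h(\bx)$. Every classifier $g$ then has
\begin{equation}\label{eq:planted}
\er_{\cD_h}(g)=\tfrac12(1-\kappa)\E_\mu[z]+\out(g)+\kappa\,\rho_z(g,h).
\end{equation}
Taking $g=h$ gives $\er_{\cD_h}(h)\leq\tau-\kappa s/4+r\leq\tau$. The learner's guarantee therefore applies to $\cD_h$.

If its output $g$ has excess error at most $\eps/3$, then~\eqref{eq:planted} gives $\kappa\rho_z(g,h)\leq\out(h)+\eps/3\leq2r$. That is, $\rho_z(g,h)\leq s/5$, which identifies $h$. By convexity of the divergence,
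\[
\KL(\cD_h\,\|\,\cD_{h_0})\leq\rho_z(h,h_0)\cdot\kappa\ln\frac{1+\kappa}{1-\kappa}\leq2s\cdot3\kappa^2=\frac{600r^2}{s}.
\]
The claim follows from~\eqref{eq:fano}.

\paragraph{From clusters to separated families.}
We use the usual passage between local and global entropy (see e.g.~\cite{yb}). Let $G$ be $s$-separated and $(\tau,r)$-confined, with $r,s\geq\eps$. Put $G_0=G$, and let $G_{i+1}$ be a maximal $2^{i+1}s$-separated subset of $G_i$. Eventually $G_i$ is a single hypothesis. The members of $G_i$ within distance $2^{i+1}s$ of a given member of $G_{i+1}$ form a $(\tau,r)$-confined $2^is$-cluster, and these clusters cover $G_i$. Hence
\[
\ln|G|\leq\sum_{i\,:\,2^is<20r}16mL\,2^is+\sum_{i\,:\,2^is\geq20r}\frac{2400mr^2}{2^is}.
\]
If $s\geq20r$, the first sum is empty and the second is at most $4800mr^2/s$. In general the two sums are at most $640mLr$ and $240mr$. This proves~\eqref{eq:e1} and~\eqref{eq:e2} with $A=4800m$.\qed

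\paragraph{The logarithms in Theorem~\ref{thm:char}.}
For the lower bound, take the $u$ singletons on $u$ equally likely points, and $\eps=1/(3u)$. The whole class is $(2/u)$-separated and $(0,1/u)$-confined, so $\Lambda_\mu(0,3\eps)\geq2u\ln u$. However, $O(u)$ noiseless samples reveal the positive point.

For the upper bound, take $2^i$ points of mass $4^{-i}$ for each $i=1,\dots,K$, and one more point with the remaining mass. Let $\cH$ contain all classifiers, and let $\eps=2^{-K}$. Any $s$-separated family has $\ln|G|=O(1/s)$, so $\Lambda_\mu(1/2,\eps/5)=O(1/\eps^2)$. For $n\geq4^K$, give each point of mass $4^{-i}$ a label of mean $\pm2^i/(10\sqrt n)$, with independent uniform signs. By Pinsker's inequality, a learner with $n$ samples gets each sign wrong with probability at least $0.4$. Its excess error is at most $W=K/(10\sqrt n)$ on these points, and at least $0.4W$ in expectation. Success thus requires $0.4W\leq\eps+W/8$, which gives $m_\mu(1/2,\eps)=\Omega(K^2/\eps^2)$ for large $K$.

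\subsection{Proper learners (proof of Theorem~\ref{thm:proper})}
Let $\cX=\F_3^k\cup\{\bot\}$ and $w=5\tau/2\leq1$. The marginal $\mu$ spreads mass $w$ uniformly over $\F_3^k$ and puts the rest on $\bot$. For nonzero $a\in\F_3^k$, let $h_a$ predict $1$ exactly on the hyperplane $\{x\in\F_3^k:\langle a,x\rangle=0\}$. Let $\cH$ consist of these $(3^k-1)/2$ hypotheses. It shatters the first $k-1$ standard basis vectors, so $k-1\leq d\leq\log_2|\cH|$ and $d=\Theta(k)$. Each hyperplane contains a third of $\F_3^k$, and two distinct ones share a ninth.

\paragraph{Proper learners need many samples.}
Let $\kappa=3\eps/w\leq6/25$. Under $\cD_a$, the label of $\bot$ is $-1$, and $x\in\F_3^k$ has label $1$ with probability $1/5+\kappa\one\{\langle a,x\rangle=0\}$. A direct calculation gives
\[
\er_{\cD_a}(h_a)=w(2/5-\kappa/3)\leq\tau\qquad\text{and}\qquad\er_{\cD_a}(h)=w(2/5+\kappa/9)\quad\text{for }h\in\cH\setminus\{h_a\}.
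\]
The difference is $4\eps/3$, so a successful proper learner must return $h_a$. Let $Q$ be the same distribution with $\kappa=0$. Bounding the divergence by the $\chi^2$-divergence,
\[
\KL(\cD_a\,\|\,Q)\leq\frac w3\cdot\frac{\kappa^2}{(1/5)(4/5)}=\frac{15\eps^2}{2\tau}.
\]
By~\eqref{eq:fano}, the learner needs at least $\tau\ln|\cH|/(30\eps^2)=\Omega(\tau d/\eps^2)$ samples.

\paragraph{Confined families are small.}
Let $G\subseteq\cH$ be $(\tau,r)$-confined with $r\leq w/30$. For uniform $x\in\F_3^k$, pairwise independence shows that the fraction $p(x)$ of $G$ predicting $1$ has mean $1/3$ and variance $2/(9|G|)$. Whatever $f$ is, the fraction of $G$ that disagrees with $f$ at $x$ is at least $\min\{p(x),1-p(x)\}\geq1/3-|p(x)-1/3|$. Averaging $\out(h)$ over $G$ gives
\[
\frac w{30}\geq\frac{w-2\tau}3-w\sqrt{\frac2{9|G|}}=\frac w{15}-w\sqrt{\frac2{9|G|}},
\]
so $|G|\leq200$. All distances in $\cH$ are at most $w$. The terms with $r\leq w/30$ thus contribute $O(w/\eps^2)$ to $\Lambda_\mu(\tau,\eps/5)$. The terms with $r>w/30$ contribute $O(\ln|\cH|/w)$. Hence $\Lambda_\mu(\tau,\eps/5)=O(\tau/\eps^2+d/\tau)$, and Theorem~\ref{thm:char} gives the second part of Theorem~\ref{thm:proper}.\qed

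\section{Conclusion and Open Problems}
We showed that confined entropy determines the sample complexity of agnostic learning for every hypothesis set, marginal and error level, up to logarithmic factors. One improper learner attains it, and proper learners can be polynomially worse. This last gap is due to the promise on $\tau$. Without that promise every family is confined, so Algorithm~\ref{alg:main}, given the corresponding number of samples, never finds a large family and is proper.

Several questions remain. The logarithms in Theorem~\ref{thm:char} are necessary for $\Lambda_\mu$, but we do not know whether a learner with $\tilde O(d/\eps)$ unlabeled samples can match $m_\mu$ up to a constant factor. We have also made no attempt to optimize the dependence on $\delta$. Next, Algorithm~\ref{alg:main} searches for large separated families and is not computationally efficient. Does bagging with a learned threshold~\cite{hs}, which only calls ERM, satisfy Theorem~\ref{thm:alg} in the standard PAC model? Finally, is there a formula like $\Lambda_\mu$ for proper learners, and an analogue of Lemma~\ref{lem:dich} for more than two labels?

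\end{document}
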